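# Formulations of the Uncapacitated Location Problem: A Nearly Tight Trade-off Between Size and Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuejols, Fisher and Nemhauser showed that the strong linear programming relaxation of the problem of choosing at most $K$ locations has worst-case relative error $\alpha_K=(1-1/K)^K$. We determine, up to a polylogarithmic factor in $K$, how much a larger formulation can improve on this. Fix a sufficiently large $K$ and $q\ge1$, and let the number $n$ of clients and of sites be sufficiently large. Every linear or semidefinite formulation of size $n^q$ whose constraints do not depend on the objective has worst-case error at least $\alpha_K-q(\log K)^{18}/K$. No complexity hypothesis is used. Conversely, for integer $q<K$ and zero fixed costs, a linear formulation of size $O(n^{q+2})$ has error at most $\alpha_K-q/(20K)$. Under the Exponential Time Hypothesis, our construction gives a similar lower bound for heuristics.

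---

A firm must open at most $K$ of $n$ sites and serve each of $m$ clients from an open site. Serving client $i$ from site $j$ is worth $c_{ij}$, and opening site $j$ costs $d_j$. This problem, denoted (P), is the integer program

$$z=\max\ \sum_{i,j}c_{ij}x_{ij}-\sum_j d_jy_j,\tag{1}$$

$$\sum_jx_{ij}=1,\qquad 1\le\sum_jy_j\le K,\qquad 0\le x_{ij}\le y_j\le1,\tag{2}$$

with $x$ and $y$ integral. It includes the $K$-median and uncapacitated plant location problems. When $C=(c_{ij})$ is a 0-1 matrix and $d=0$, it is maximum coverage.

Cornuejols, Fisher and Nemhauser [9] compared two formulations of (P). If the constraints $x_{ij}\le y_j$ are summed over the clients, the relative error of the linear relaxation can approach one. If they are kept, giving the *strong* formulation, the worst-case error is exactly

$$\alpha_K=(1-1/K)^K=1/e-\Theta(1/K).$$

The greedy heuristic has the same worst-case error. Their comparison raises the question of what further variables and constraints can achieve.

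Most subsequent limits concern algorithms. Nemhauser and Wolsey [18] showed that enumerating $q$ sites before applying the greedy heuristic reduces the error by order $q/K$. They proved this optimal for submodular functions given by an oracle, but that argument does not apply to an explicit matrix. For explicit problems, Feige [12] proved that error $1/e-\epsilon$ is NP-hard to attain. Under hypotheses about exponential time, Cohen-Addad et al. [8], Manurangsi [17], and Bafna, Karthik and Minzer [1] bounded the exponent of the running time in terms of $K$. These hardness results treat $\epsilon$ as a constant, so they do not reach the scale $1/K$ on which polynomial enumeration operates.

Unconditional bounds for approximate formulations are known for constraint satisfaction, vertex cover and other problems [3], [6], [7], [16], [19]. We know of no earlier bound of this kind for (P). For constant $\epsilon$ one would expect a superpolynomial bound to follow through Feige's reduction. Our concern is the whole trade-off, nearly down to $\epsilon=1/K$.

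We prove the following. Let $K$ be large, let $4\le q\le K$ be an integer, let $d=0$, and let $m=n$ be large in terms of $K$. Then the least worst-case error of an objective-independent linear or semidefinite formulation of size $n^q$ lies between

$$\alpha_K-\frac{q(\log K)^{18}}{K}\qquad\text{and}\qquad\alpha_K-\frac{q-3}{20K}.\tag{3}$$

In particular, formulations of any fixed polynomial size improve on the strong formulation by at most $K^{-1+o(1)}$.

The paper has five sections. §1 defines formulations and states the results we quote. §2 constructs a family of location problems, and §3, which contains the main argument, bounds their integer optima. §4 proves (3) and draws consequences for metric problems. §5 treats heuristics.

## 1. A Criterion for Comparing Formulations

Following [9], put $z_R=\sum_i\min_jc_{ij}-K\max_jd_j$. The relative errors of an upper bound $\bar z$ and of a heuristic value $\underline z$ are

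$$H=\frac{\bar z-z}{\bar z-z_R},\qquad G=\frac{z-\underline z}{z-z_R},$$

whenever the denominators are positive. We set $H=1$ if $\bar z=\infty$.

A *formulation* for given $m,n,K$ is a convex set, in any number of variables, with a linear map into $(x,y)$-space whose image contains every integral solution of (2). It does not depend on $C$ or $d$. Its bound $\bar z$ is the supremum of (1) over the image.

A *linear* formulation of size $\sigma$ is described by $\sigma$ linear inequalities. A *semidefinite* formulation of size $\sigma$ requires an affine matrix function of order $\sigma$ to be positive semidefinite. Equations are not counted, and the coefficients may be arbitrary reals.

Suppose that a formulation of size $\sigma$ proves an upper bound for each of several objectives. The *slack matrix* has a row for each objective and a column for each of some integral solutions. Each entry is the bound minus the value of the solution. By the factorization theorem ([6]; [19, Theorem 2.4]), its nonnegative rank in the linear case, or its positive semidefinite rank in the semidefinite case, is at most $\sigma+1$. We bound these ranks with a recent theorem of Pelleriti and Pokutta.

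**RANK THEOREM** [19, Main Theorem 1]. *There are absolute constants $c_1,c_2>0$ with the following property. Label each row and column of a matrix $S$ by a string in $\{0,1\}^M$. Suppose that the label of a uniformly random row is uniform on every set of at most $2k$ coordinates, where $k\ge1$, and likewise for columns. Suppose that all entries lie in $[0,1]$ and that column $j$ consists of the values at the row labels of a polynomial $F_j$ of degree at most $k$.*

*Choose a column $j$ uniformly, flip each bit of its label independently with probability $\theta\in(0,1/2)$, and evaluate $F_j$ at the result. If the expected value is at most $-\eta<0$, then*

$$\eta\exp\!\big(c_1k(1-\sqrt{1-2\theta})^{3/2}\big)\le c_2\min\{\operatorname{rank}_+S,\ (\operatorname{rank}_{\rm psd}S)^2\}.$$

We also use three standard facts.

**(F1)** A nonzero polynomial of total degree at most $D$ over a field with $R$ elements vanishes on at most a fraction $D/R$ of the points.

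**(F2)** Consider a reversible Markov chain with holding probabilities at least $1/2$, stationary distribution $\pi$ and conductance $\phi>0$. Its $k$-step probabilities satisfy $|P^k(u,u')/\pi(u')-1|\le(1-\phi^2/2)^k/\min\pi$ [22].

**(F3)** Let $k\ge4$ be even. A sum $X$ of $k$-wise independent indicators with mean $\mu$ satisfies $\Pr(|X-\mu|\ge A)\le8((k\mu+k^2)/A^2)^{k/2}$ [4].

Throughout, $\log$ has base 2.

## 2. A Family of Location Problems

We first give an informal description. Each site will belong to one of $K$ *agents* and will represent that agent's claim about an assignment to a system of constraints. Each client will run a lottery among the agents. Consistent claims produce exactly one winner, whereas unrelated claims win nearly independently.

Feige's reduction [12] can be viewed as a lottery with one round. If $k$ agents share each client, then choosing one site per agent gains about $1/k$ over independent choices. Making everyone agree with one agent gains about $k/K$. One round therefore appears to stop at $K^{-1/2}$. We instead eliminate about half of the agents in each round, and we compare the survivors' claims over larger and larger fields.

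### Parameters

Fix $0<\gamma<1$, and assume that $K$ is sufficiently large in terms of $\gamma$. Put $\ell=\lceil\log4K\rceil$, and let $q\ge1$ satisfy $q\ell^{17}\le K$. Let $D$ be the power of two in $[q\ell^8,2q\ell^8)$, and set

$$R=8D=2^\rho,\qquad L=216\ell^3(\ell+1),\qquad t=2L+2,\qquad s=t\ell.$$

Then $R\le K$ and $s=O(\ell^5)$, so $s<D$. Let $\mathbb F$ be the field with $R$ elements. A *point* is an element of $\mathbb F^{s+1}$. There are $\Omega=R^{s+1}=2^{O(\ell^6)}$ points. Expanding a vector or polynomial in a fixed basis of its field over $\mathbb F_2$ gives its *binary components*.

The agents are $K$ vectors in $\mathbb F_2^s$, any $t$ of which are linearly independent. For example, write the vectors $(1,\beta,\dots,\beta^{t-1})$ in binary for $K$ distinct $\beta\in\mathbb F_{2^\ell}$. Linear independence persists over every extension of $\mathbb F_2$. Agent $a$ has the hyperplane

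$$\Pi_a=\{(p,\langle a,p\rangle):p\in\mathbb F^s\}.$$

The input is a system $\Phi$ of $M\ge2^{\ell^7}$ constraints. Each is a predicate on a triple of Boolean variables, with repetitions allowed. Each variable has between $1$ and $\sqrt M$ of the $3M$ occurrences. We call $\Phi$ *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma M$ constraints.

### Storing an assignment

Place every variable and every constraint at a point. Each occurrence then determines a pair $(v,v')$, consisting of the points of its variable and its constraint. We require that

$$\text{each pair of points arises from at most }6M/\Omega^2\text{ occurrences.}\tag{4}$$

Under a uniform 4-wise independent placement, each count has mean $\mu=3M/\Omega^2$ and variance at most $(\sqrt M+3)\mu$. By Chebyshev's inequality, (4) fails with probability at most $\Omega^4(\sqrt M+3)/(3M)<1$. A suitable placement therefore exists, and it can be found by searching a sample space of polynomial size.

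For an occurrence with pair $(v,v')$, let $v_i$ take its first $i$ binary components from $v'$ and the others from $v$. Thus $v_0=v$ and $v_\rho=v'$. Give each variable a *home cell* at its point, and give each occurrence further cells at $v_1,\dots,v_\rho$. All these cells are meant to hold the value of the variable. Such routing is familiar from probabilistically checkable proofs [20]. By (4), each point has at most $6(\rho+1)M/\Omega$ cells.

The polynomials of degree at most $D$ on $\mathbb F^{s+1}$ form a space of dimension $W=\binom{D+s+1}{s+1}\ge2^s$. Since $D<R$, there is a set of $W$ points on which they interpolate arbitrary values. Every translate of this set has the same property. Take $\lceil6(\rho+1)M/(\Omega W)\rceil$ copies of each of the $\Omega$ translates, and call them $Z_1,\dots,Z_T$. Then $T=O(\ell M/W)$.

Each point lies in at least as many sets $Z_i$ as it has cells. Give each cell an index $i$ such that $Z_i$ contains its point, using distinct indices at the same point. For every assignment $\xi$ we can now fix a tuple $P^\xi=(P_1,\dots,P_T)$ of polynomials of degree at most $D$ that stores $\xi$: at a cell with index $i$, the value of $P_i$ is the value of the cell's variable.

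### Sites

A *site* is a pair $(a,f)$, where $a$ is an agent and $f$ is a $T$-tuple of polynomials of degree at most $D$ on $\mathbb F^s$. The number of bits in $f$ is

$$\rho T\binom{D+s}{s}=\rho TW\frac{s+1}{D+s+1}=O\!\left(\frac{M}{q\ell}\right).\tag{5}$$

If a cell with index $i$ lies at $(p,\langle a,p\rangle)$, the site *reads* it as $f_i(p)$. A site is *admissible* if both of the following hold.

1. Every value it reads is 0 or 1, and it reads cells of the same variable alike.
2. At most $\gamma M/(8R)$ of the constraints placed on $\Pi_a$ are violated by the values it reads in the last cells of their three occurrences.

Two sites $(a,f)$ and $(a',f')$ with $a\ne a'$ are *compatible* if the linear form $\langle a+a',p\rangle$ divides every entry of $f-f'$. Compatible sites agree on every cell that both read.

An assignment $\xi$ determines $K$ sites $(a,f^\xi_a)$, where $f_a^\xi(p)=P^\xi(p,\langle a,p\rangle)$. These always satisfy condition 1.

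### Clients

Put $\mu_k=K/2^k$, and let $h$ be the largest integer with $\mu_h\ge8\ell^2$. The clients are the equally likely outcomes of the following experiment.

Draw independent uniform vectors $p_1,\dots,p_h\in\mathbb F_2^s$. For $0\le k\le h$, the level-$k$ *group* of $a$ is

$$\Gamma_k(a)=\{a':\langle a+a',p_i\rangle=0\text{ for all }i\le k\}.$$

Set $\Gamma_{h+1}(a)=\{a\}$. For $k\ge1$, let $p^{[k]}\in\mathbb F_{2^k}^s$ have binary components $p_1,\dots,p_k$. Let $f[k]$ list the values at $p^{[k]}$ of the $\rho T$ binary components of $f$. The level-$k$ *key* of $(a,f)$ is

$$\big(k;\ \langle a,p_1\rangle,\dots,\langle a,p_k\rangle;\ f[1],\dots,f[k]\big).$$

It determines $\Gamma_k(a)$ and all earlier keys. For each key, draw a *winner* uniformly from its group. Site $(a,f)$ *covers* the client if, for every $k=0,\dots,h$, the winner of its level-$k$ key lies in $\Gamma_{k+1}(a)$.

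We make the winners only $4K\ell$-wise independent. For any $4K$ sites this is the same as full independence. Keys have $O(\ell^3T)$ bits. For each possible group size $g\le K$, take an independent random function from keys to $\{1,\dots,g\}$ to give the winner's position in the group. It is built from one random polynomial of degree less than $4K\ell$ for each prime factor of $g$, counted with multiplicity, over a field of that characteristic large enough to index the keys.

The number $m_0$ of clients then satisfies $\log m_0\le hs+O(K^2\ell^5T)\le M/q$, because $W\ge2^s\ge K^5$.

Finally, let $d=0$. Set $c_{ij}=1$ if site $j$ is admissible and covers client $i$, and set $c_{ij}=0$ otherwise. Add one zero column, so that $z_R=0$. Call this problem $P(\Phi)$. It has at most $2^{M/q}$ clients and, by (5), at most $2^{M/q}$ sites. It can be built in time $2^{O(M/q)}$.

*The predicates of $\Phi$ affect only admissibility. Everything else depends only on its triples.*

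**PROPOSITION 1.** *Every site covers exactly $m_0/K$ clients. For every assignment $\xi$, each client is covered by exactly one of the sites $(a,f_a^\xi)$. If $\Phi$ is satisfiable, then $z=m_0$.*

**PROOF.** Given $p_1,\dots,p_h$, a site covers with probability $\prod_k|\Gamma_{k+1}(a)|/|\Gamma_k(a)|=1/K$.

Since $a$ is binary, $f_a^\xi[k]$ lists the values of the binary components of $P^\xi$ at $(p^{[k]},\langle a,p^{[k]}\rangle)$. This is the same for all agents in a level-$k$ group. They therefore share a key and a winner, so exactly one subgroup survives each round.

If $\xi$ satisfies $\Phi$, all its sites are admissible. Q.E.D.

## 3. Analysis of the Integer Optimum

Throughout this section $\Phi$ is $\gamma$-unsatisfiable and $U$ is a set of at most $4K$ admissible sites. Several sites may belong to one agent. We first show that $U$ contains little compatibility. We then deduce that its sites cover hardly more than independent sets would.

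**LEMMA 1.** *A family of pairwise compatible admissible sites has at most $96\rho R/\gamma$ members.*

**PROOF.** Let the family have $\omega$ members. Call an occurrence *bad* if, for some $1\le i\le\rho$, fewer than $\omega/(4R)$ of their hyperplanes contain both $v_{i-1}$ and $v_i$.

For a uniform pair $(v,v')$, these two points involve $\rho+1$ independent binary components. A hyperplane contains both with probability $1/(2R)$, and these events are pairwise independent for distinct agents. By Chebyshev's inequality, a given $i$ fails with probability at most $8R/\omega$. By (4), at most $48\rho RM/\omega$ occurrences are bad.

Assign each variable the value that the family reads in its home cell, or zero if that cell is unread. Along an occurrence that is not bad, compatibility and condition 1 carry this value to the last cell. A violated constraint with no bad occurrence is thus violated for at least $\omega/(4R)$ members. By condition 2 there are at most $\gamma M/2$ such constraints. Hence $\gamma\le\gamma/2+48\rho R/\omega$. Q.E.D.

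For $u\in U$, let $\Delta(u)$ be the number of agents that own a site of $U$ compatible with $u$. The plan of finding a consistent subfamily comes from Raz and Safra [21]. Dinur and Manurangsi [11] carried it out for sparse consistency graphs of Boolean functions. We need a bound linear in $R$ that allows repeated agents. We obtain it from an expanding subgraph, in the spirit of [15], and a second moment estimate.

**LEMMA 2.** $\sum_{u\in U}\Delta(u)\le9RL^2\ell\,|U|$.

**PROOF.** For each pair of agents $\{a,a'\}$, partition their sites in $U$ according to $f$ modulo $\langle a+a',p\rangle$. In each class choose a maximum matching, and give its edges the *color* $\{a,a'\}$. An edge may join two sites of the same agent. A class of size $k\ge2$ supplies at least $k/3$ edges, so the resulting multigraph has at least $\frac13\sum_u\Delta(u)$ edges.

At a site of agent $a$, call $a'$ the *name* of an edge with color $\{a,a'\}$. The edges at any site have distinct names.

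*Step 1: an expanding subgraph.* Write $e(S)$ for the number of edges within $S$. Choose $S\subseteq U$ with $|S|\ge2$ to maximize

$$\kappa=\frac{e(S)}{|S|\log|S|}.$$

If the lemma fails, then $\kappa>3RL^2$.

For nonempty $A\subset S$ with $|A|\le|S|/2$, maximality shows that the number of edges between $A$ and $S\setminus A$ is at least

$$\kappa\big(|S|\log|S|-|A|\log|A|-|S\setminus A|\log|S\setminus A|\big)\ge\kappa|A|.$$

Also $e(A)\le\kappa\ell|A|$. Thus all degrees in $S$ are at least $\kappa$, and the degree sum of $A$ is at most $2\ell+1$ times its cut.

The lazy random walk on $S$ consequently has conductance at least $1/(6\ell)$, and $\min\pi\ge2^{-2\ell}$. By (F2),

$$\tfrac12\le P^k(u,u')/\pi(u')\le\tfrac32\qquad(k\ge216\ell^3).\tag{6}$$

*Step 2: two walks share few agents.* Fix $u=(a,f)$ and $u'=(a',f')$ in $S$, allowing $a=a'$. Take a walk of $L$ steps from $u$, conditioned to end at $u'$. Let $B$ be the set of agents other than $a,a'$ that appear in its colors. Each such agent is the name of some step at the site from which that step departs. Hence $|B|\le L$.

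We claim that, for every fixed set $B'$ of at most $L$ agents,

$$\mathbb E\,R^{|B\cap B'|}\le6.\tag{7}$$

Divide the walk into $\ell+1$ blocks of $216\ell^3$ steps. Define $B_i$ like $B$, but omit block $i$. Every member of $B$ lies in at least $\ell$ of the sets $B_i$. Since $R^{1/\ell}\le2$, convexity gives

$$R^{|B\cap B'|}\le\frac1{\ell+1}\sum_i(2R)^{|B_i\cap B'|}.$$

Compare the two parts outside block $i$ with independent unconditioned walks from $u$ and from $u'$, the second read backwards. If these end at $w$ and $w'$, reversibility and (6) show that the ratio of probabilities is

$$\frac{P^{216\ell^3}(w,w')/\pi(w')}{P^L(u,u')/\pi(u')}\le3.$$

In the unconditioned walks, $|B_i\cap B'|$ is at most the number of steps with a name in $B'$. Given the past, each step has such a name with probability at most $L/\kappa$. Therefore

$$\mathbb E(2R)^{|B_i\cap B'|}\le3(1+2RL/\kappa)^L\le3e^{2/3}<6,$$

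which proves (7).

*Step 3: the endpoints agree.* Draw $p$ uniformly from the subspace $\langle a+a',p\rangle=0$ of $\mathbb F^s$. Let $I_B(p)$ indicate that $\langle a+a'',p\rangle=0$ for all $a''\in B$. When this happens, the linear form of every color on the walk vanishes at $p$, so $f(p)=f'(p)$.

Put $X(p)=\mathbb E_B[R^{|B|}I_B(p)]$, and let $B'$ be an independent copy of $B$. Any $2L+2$ agents are linearly independent, so

$$\mathbb EX=1,\qquad \mathbb EX^2=\mathbb E\,R^{|B\cap B'|}\le6.$$

Thus $f=f'$ on at least one sixth of the subspace. Since $D/R=1/8$, (F1) shows that $f-f'$ restricts to the zero polynomial there. If $a=a'$, the two sites are equal. Otherwise they are compatible.

It follows that the sites of $S$ have distinct agents and are pairwise compatible. Edges with distinct names then lead to distinct neighbors, so $|S|>\kappa>3RL^2$. For large $K$ this contradicts Lemma 1. Q.E.D.

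A level-$k$ *cluster* is a maximal subset of $U$ with a common level-$k$ key. For a cluster, write $\nu$ for its number of sites, $b+1$ for its number of agents, and $g$ for the size of its group. Let $N_k=\sum\nu b$, summed over the level-$k$ clusters.

**LEMMA 3.** *For $0\le k\le h$, we have $\mathbb EN_k=O\big(D(\mu_k^2+\ell^9\mu_k)\big)$.*

**PROOF.** For $k=0$ use $N_0\le4K^2$. Let $k\ge1$. The quantity $N_k$ counts pairs $(u,a')$ in which $a'$ is another agent represented in the cluster of $u$.

Two distinct agents share a group with probability $2^{-k}$. By Lemma 2, the pairs counted by $\Delta$ contribute $O(D\ell^9\mu_k)$.

Every other pair arises from two incompatible sites $(a,f)$ and $(a',f')$ with $a\ne a'$. Given that they share a group, $p^{[k]}$ is uniform on the subspace $\langle a+a',p\rangle=0$ over $\mathbb F_{2^k}$. Some binary component of $f-f'$ restricts to a nonzero polynomial on this subspace. By (F1), the keys agree with conditional probability at most $D/2^k$. These pairs contribute at most $16K^2D/4^k$. Q.E.D.

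The next lemma compares one shared winner with independent winners. The terms of order $\nu/g^2$ cancel, and this cancellation is essential for an error near $1/K$.

Consider a cluster with $\nu_a$ sites at agent $a$ of its group. Split the group by signs $\chi_a=\pm1$ into parts with $g_\pm$ agents and $\nu_\pm$ sites. Omitting an empty part, define

$$Q=\sum_\pm\frac{g_\pm}{g}\Big(1-\frac1{g_\pm}\Big)^{\nu_\pm},\qquad \lambda=\frac\nu g.$$

**LEMMA 4.** *If the signs are uniform and 16-wise independent, $g\ge16$, and $\lambda\le\sqrt g$, then*

$$\mathbb E\ln Q\ge\nu\ln(1-1/g)-O\big((1+\lambda)\nu b/g^3\big).$$

**PROOF.** If $b=0$, then $Q$ is the $\nu$th moment of a nonnegative variable with mean $1-1/g$, and Jensen's inequality suffices. Assume that $b\ge1$.

With sums over the group, put

$$\delta=\frac1g\sum_a\chi_a,\qquad w=\frac1g\sum_a(\nu_a-\lambda)\chi_a,\qquad v=\sum_a(\nu_a-\lambda)^2.$$

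Then $\mathbb Ew\delta=0$ and $\mathbb Ew^2=v/g^2$. Since $v=\sum\nu_a^2-\nu^2/g$ and $\nu^2\le(b+1)\sum\nu_a^2$, we have

$$\nu\big(1-(b+1)/g\big)\le v\le\nu^2.$$

Let $\tau=w$ if $v\le\nu$, and let $\tau=w\sqrt{\nu/v}$ otherwise. Then $\tau w\ge\tau^2$ and

$$\mathbb E\tau^2=\min(v,\nu)/g^2\ge\lambda/g-\nu(b+1)/g^3.\tag{8}$$

For even $k\le16$, the usual moment bound for sums of signs gives

$$\mathbb E\delta^k=O(g^{-k/2}),\qquad \mathbb E\tau^k=O\big((\lambda/g)^{k/2}\big).\tag{9}$$

First suppose that $|\delta|,|\tau|\le1/4$. Write $Q=\sum\pi_\pm e^{-V_\pm}$, where

$$\pi_\pm=\frac{1\pm\delta}2,\qquad V_\pm=\Big(\lambda\pm\frac w{1\pm\delta}\Big)\varphi(g_\pm),\qquad\varphi(x)=-x\ln(1-1/x).$$

We have $\varphi\ge1$, $\varphi(x)=1+1/(2x)+O(x^{-2})$, and $\varphi(g_+)-\varphi(g_-)=O(|\delta|/g)$. Hence

$$\sum\pi_\pm V_\pm=\lambda+\frac\lambda g-\frac{w\delta}g+O\Big(\frac{|w\delta^3|}g+\frac\nu{g^3}\Big),$$

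$$\frac\tau2(V_+-V_-)\ge\tau^2-O(\lambda|\tau\delta|/g).$$

Apply Jensen's inequality with the weights $\pi'_\pm=\pi_\pm\mp\tau/2$:

$$\ln Q\ge-\sum\pi_\pm V_\pm+\frac\tau2(V_+-V_-)-\sum\pi'_\pm\ln(\pi'_\pm/\pi_\pm).$$

By Taylor's theorem, the last sum equals $\tau^2/(2(1-\zeta^2))$ for some $\zeta$ between $\delta$ and $\delta-\tau$. Thus $\ln Q\ge Y$, where, for an absolute constant $c$,

$$Y=-\lambda-\frac\lambda g+\frac{w\delta}g+\frac{\tau^2}2-c\Big(\frac\nu{g^3}+\frac{|w\delta^3|}g+\frac{\lambda|\tau\delta|}g+\tau^2\delta^2+\tau^4\Big).$$

Define $Y$ by this formula for all signs. By (9) and the Cauchy–Schwarz inequality, each term in parentheses has expectation $O((1+\lambda)\nu/g^3)$. Using (8),

$$\mathbb EY\ge-\lambda-\lambda/(2g)-O\big((1+\lambda)\nu b/g^3\big).$$

By (9) with $k=16$, the event $\max(|\delta|,|\tau|)>1/4$ has probability $O(g^{-4})$. The larger part always gives $Q\ge\frac12e^{-4\lambda}$, and always $|\tau|\le|w|\le2\lambda$. So $Y-\ln Q\le O((1+\lambda)^2)=O(g)$, and this event costs only $O(g^{-3})$.

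Finally, $\nu\ln(1-1/g)\le-\lambda-\lambda/(2g)$. Q.E.D.

**THEOREM 1.** *Under the assumptions of §2, if $\Phi$ is $\gamma$-unsatisfiable, then every set $U$ of at most $4K$ sites of $P(\Phi)$ has value at most*

$$\Big(1-(1-1/K)^{|U|}+O(q\ell^{17}/K)\Big)m_0.$$

*The implied constant is absolute.*

**PROOF.** We may discard zero columns. Modify the experiment by sharing winners only at levels below $k$, and giving every site its own independent winners at the remaining levels. Let $\Psi_k$ be the probability that no site of $U$ covers. Then $\Psi_0=(1-1/K)^{|U|}$, while $\Psi_{h+1}$ is the true uncovered fraction.

Condition on $p_1,\dots,p_k$ and on the winners below level $k$. The sites of a level-$k$ cluster have either all passed the earlier rounds or all failed. In the first case call the cluster *alive*. Given only $p_1,\dots,p_k$, it is alive with probability $g/K$. For $k<h$,

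$$\Psi_k=\mathbb E\prod_{\rm alive}(1-1/g)^\nu,\qquad\Psi_{k+1}=\mathbb E\prod_{\rm alive}Q,\tag{10}$$

where the signs are $\chi_a=(-1)^{\langle a,p_{k+1}\rangle}$.

Apply (F3) with order $2\ell$. The probability that some level-$k$ group has fewer than $\mu_k/2$ agents is at most $8K(2/\ell)^\ell\le K^{-2}$. Outside this event, every $g$ is at least $4\ell^2$.

If an alive cluster has $\lambda>2\ell$, the first product in (10) is at most $K^{-2}$. Otherwise Lemma 4 applies to all alive clusters. The factors $Q$ are dependent, but expectation over $p_{k+1}$ satisfies

$$\mathbb E\prod Q\ge\exp\Big(\sum\mathbb E\ln Q\Big)\ge\prod(1-1/g)^\nu-O(\ell)\sum\frac{\nu b}{g^3},$$

with products and sums over alive clusters. Averaging and using Lemma 3, we obtain

$$\Psi_k-\Psi_{k+1}\le\frac2{K^2}+O\Big(\frac{\ell\,\mathbb EN_k}{K\mu_k^2}\Big)=O\Big(\frac{D\ell}K\Big(1+\frac{\ell^9}{\mu_k}\Big)\Big).$$

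Since $\sum_{k<h}1/\mu_k\le1/(8\ell^2)$, these losses total $O(D\ell^8/K)$.

At level $h$, an alive cluster with a shared winner fails to cover with probability

$$1-\frac{b+1}g\ge\Big(1-\frac1g\Big)^{b+1}-\frac{b(b+1)}{2g^2}\ge\Big(1-\frac1g\Big)^\nu-\frac{\nu b}{g^2}.$$

Therefore

$$\Psi_h-\Psi_{h+1}\le K^{-2}+\frac{2\,\mathbb EN_h}{K\mu_h}=O(D\ell^9/K).$$

The theorem follows from $D<2q\ell^8$. Q.E.D.

## 4. Linear and Semidefinite Formulations

We now fix the triples of $\Phi$ and vary its predicates. This changes the objective of $P(\Phi)$ but leaves its feasible solutions unchanged.

**THEOREM 2.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$, $q\ge1$, and all $n$ sufficiently large in terms of $K$ and $q$. For every linear or semidefinite formulation of size at most $n^q$ for $n$ clients and $n$ sites, some problem with a 0-1 matrix and $d=0$ has*

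$$H\ge\alpha_K-q(\log K)^{18}/K.$$

**PROOF.** We may assume that $q(\log K)^{18}<K$, since otherwise the bound is negative.

*The systems.* We use random sparse equations, as in [19]. Let $M=100N$. Form an $M\times N$ binary matrix $A$ by making each row the sum of three independent uniform unit vectors.

If $i$ given rows sum to zero, their $3i$ choices can be matched in equal pairs. This has probability at most $(3i/N)^{3i/2}$. For a small absolute constant $c_0>0$,

$$\sum_{1\le i\le c_0M}\binom Mi(3i/N)^{3i/2}\le\sum_{1\le i\le c_0M}\big(300e\sqrt{3i/N}\big)^i\le\tfrac13.$$

With probability tending to one, no variable is chosen more than $\sqrt M$ times. Fix a matrix with this property in which any $c_0M$ or fewer rows are independent. Unused variables are ignored in the construction of §2.

Since $2^Ne^{-0.02M}<1$, Hoeffding's inequality gives a vector $r_0$ at Hamming distance at least $0.4M$ from the image of $A$. For every $r=r_0+A\xi'$, the system $\Phi_r$ of equations $A\xi=r$ is thus $\gamma$-unsatisfiable with $\gamma=0.4$. Put $k=\lfloor c_0M/2\rfloor$. For uniform $\xi$ and $\xi'$, both $A\xi$ and $r_0+A\xi'$ are uniform on any $2k$ coordinates.

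*The problems.* Apply §2 with $q'=c_4q$ in place of $q$, where the absolute constant $c_4\ge1$ is chosen below. For large $K_0$ we have $q'\ell^{17}\le K$. Take the largest multiple $M$ of 100 with $2^{M/q'}\le n$, and pad each $P(\Phi_r)$ to order $n$ with zero rows and columns. Theorem 1 gives

$$z\le\big(1-\alpha_K+O(q\ell^{17}/K)\big)m_0\qquad\text{for every such }r.\tag{11}$$

We show that

$$\bar z>(1-1/K)m_0\qquad\text{for some such }r.\tag{12}$$

*The slack matrix.* Suppose that (12) fails. For each assignment $\xi$, open the sites $(a,f_a^\xi)$ and send each client to the unique one that covers it. Assign the padding clients arbitrarily to open sites. This solution does not depend on $r$.

For any $r\in\{0,1\}^M$, let $J_{a,\xi}(r)$ indicate that $r$ and $A\xi$ differ in at most $\gamma M/(8R)$ of the constraints placed on $\Pi_a$. This is exactly the indicator that $(a,f_a^\xi)$ is admissible. By Proposition 1, the slack of the solution, divided by $m_0$, is

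$$F_\xi(r)=1-\frac1K-\frac1K\sum_aJ_{a,\xi}(r).$$

Label row $\xi'$ by $r_0+A\xi'$ and column $\xi$ by $A\xi$. All entries lie in $[0,1]$, because the formulation contains these solutions.

By (4), at most $2M/R$ constraints lie on $\Pi_a$. Hence $F_\xi$ has degree at most $2M/R$, which is at most $k$ when $K_0$ is large.

Now flip each bit of $A\xi$ with probability $\theta=\gamma/32$. The number of flips on $\Pi_a$ has mean and variance at most $\gamma M/(16R)$. Thus $J_{a,\xi}=1$ with probability $1-O(R/M)$, and the expected value of $F_\xi$ is at most $-1/(2K)$ for large $M$.

The Rank Theorem and the factorization theorem now show that the formulation has size at least $2^{c_3M}$ for large $M$, where $0<c_3\le1$ is absolute. Choose $c_4=2/c_3$. Then

$$n^q<2^{c_3(M+100)/2}<2^{c_3M},$$

a contradiction. This proves (12).

Since $z_R=0$, (11) and (12) give $H\ge\alpha_K-O(q\ell^{17}/K)$. The stated bound follows for large $K_0$. Q.E.D.

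Level $q$ of the Sherali–Adams or Lasserre hierarchy applied to (2) has size $n^{O(q)}$. For large $K$, its worst-case error is therefore at least $\alpha_K-O(q(\log K)^{18}/K)$.

We next show that only the logarithmic factor in Theorem 2 can be improved. The construction is an objective-independent version of the enumeration in [18].

**THEOREM 3.** *For integers $1\le q<K$, there is a linear formulation of size $O(mn^{q+1})$ such that $H\le\alpha_K-q/(20K)$ for every problem with $d=0$.*

**PROOF.** For each set $S$ of $q$ sites, take the polytope (2) with $y_j=1$ on $S$. For each smaller nonempty $S$, take (2) with $y$ equal to the indicator of $S$. The convex hull of the union contains all integral solutions, and it has a formulation of the stated size by Balas [2]. The smaller sets give integral polytopes, so we need consider only an $S$ with $|S|=q$ whose polytope attains $\bar z$.

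Subtract the row minima, so that $C\ge0$ and $z_R=0$. Put $u_i=\max_{j\in S}c_{ij}$, $u=\sum_iu_i$, and $c'_{ij}=\max(0,c_{ij}-u_i)$. Let $v$ be the value of the strong relaxation for $C'$ with limit $K-q$. Then $\bar z\le u+v$. Indeed, the columns in $S$ contribute nothing to $C'$, and after closing them we can restore feasibility by increasing other variables.

By inequality (12) of [9], $v$ is at most the current greedy value for $C'$ plus $K-q$ times the next greedy increment. Thus $k$ greedy steps obtain at least $(1-(1-1/(K-q))^k)v$.

We may take $K-q$ steps and add $S$, or take $K$ steps without $S$. Since $\alpha_{K-q}\le\alpha_K$ and $(1-1/(K-q))^q\le1-q/K$, these choices give

$$z\ge u+(1-\alpha_K)v,\qquad z\ge\big(1-\alpha_K(1-q/K)\big)v.$$

With $\beta=u/(u+v)$, it follows that

$$H\le\alpha_K(1-\beta),\qquad H\le\beta+\alpha_K(1-q/K).$$

Adding $\alpha_K$ times the second inequality to the first yields

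$$H\le\alpha_K-\frac{\alpha_K^2}{1+\alpha_K}\cdot\frac qK.$$

The result follows from $\alpha_K\ge1/4$. Q.E.D.

Theorems 2 and 3 prove (3). The reduction of Guha and Khuller [13] carries the lower bound to minimization problems. For these, the *gap* is the worst ratio of the optimal cost to the formulation's lower bound. Clients have nonnegative demands and may be distinct from the sites.

**COROLLARY 1.** *Consider objective-independent linear or semidefinite formulations of size at most $n^q$, where $q\ge1$ is fixed and $m=n$ is sufficiently large.*

*(a) For metric $K$-median with fixed $K\ge K_0$, the gap is at least $1+2/e-O(q(\log K)^{18}/K)$.*

*(b) For metric uncapacitated plant location, the gap exceeds $1.463$.*

**PROOF.** In the problems of Theorem 2, put client $i$ at distance $3-2c_{ij}$ from site $j$. Put distinct clients, and distinct sites, at distance 2. This is a metric. Give the padding clients zero demand and all others unit demand.

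Add the equations $\sum_jx_{ij}=1$ and $\sum_jy_j=K$ to the formulation. It still contains all solutions used to prove (12). For some $r$ it therefore has a point with $\sum_jy_j=K$ and service cost less than $(1+2/K)m_0$. Part (a) follows from (11).

For (b), charge $0.463\,m_0/K$ per site and take $K$ large in terms of $q$. The formulation's bound is at most $(1.463+2/K)m_0$. By Theorem 1, opening $\beta K\le4K$ sites costs at least

$$\big(1+2e^{-\beta}+0.463\beta-o(1)\big)m_0\ge\big(2.1404-o(1)\big)m_0,$$

where $o(1)$ refers to $K\to\infty$. Opening more sites costs over $2.8\,m_0$. Finally, $2.1404>1.463^2$. Q.E.D.

## 5. Heuristics

The construction also limits algorithms, although here a hypothesis is needed. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [14].

We use the following form of the PCP theorem ([5], [10]; see [11, Theorem 6]). There are constants $c,\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $O(N\log^cN)$ clauses and boundedly many occurrences of each variable. Satisfiable formulas remain satisfiable, and all others become $\gamma$-unsatisfiable.

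**THEOREM 4.** *Assume ETH. There is a constant $c'$ with the following property. Let $q(K)\ge1$ be an integer function computable in time polynomial in $K$. No deterministic heuristic running in time $O((mn)^{q(K)})$ guarantees*

$$G\le\alpha_K-q(K)(\log K)^{c'}/K$$

*for all sufficiently large $K$, even for 0-1 matrices with $d=0$.*

**PROOF.** Put $c'=7c+19$, and suppose that such a heuristic exists. Apply the PCP theorem to a formula with $N$ clauses. Taking disjoint copies if necessary, we obtain a system $\Phi$ with $N\le M=O(N\log^cN)$. Set

$$\ell=\lfloor(\log M)^{1/7}\rfloor,\qquad K=2^{\ell-2},\qquad q'=q(K)\ell^{7c+1}.$$

Since $G\ge0$, the guarantee forces $q'\ell^{17}\le K$ for large $N$. Build $P(\Phi)$ with parameter $q'$ and run the heuristic. As $M=O(N\ell^{7c})$, both steps take time $2^{O(N/\ell)}=2^{o(N)}$.

If $\Phi$ is satisfiable, Proposition 1 shows that the heuristic obtains at least

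$$\big(1-\alpha_K+q(K)(\log K)^{7c+19}/K\big)m_0.$$

Otherwise Theorem 1 bounds every solution by

$$\big(1-\alpha_K+O(q(K)\ell^{7c+18}/K)\big)m_0.$$

For large $N$ the heuristic distinguishes the two cases, contradicting ETH. Q.E.D.

Our lower bounds use problems in which $n$ is very large relative to $K$, and they say nothing about the case in which $n$ is polynomial in $K$. Theorem 2 does not cover cuts or branching decisions chosen after the objective is seen. We have not tried to minimize the exponent 18, and we leave open whether the logarithmic factor can be removed entirely.
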